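# The Cost of Adaptivity for Online $k$-Median Coresets in Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

An online summary of a point stream decides at each arrival whether to retain the point, and is charged for every point it ever retains. Cohen, Gribelyuk, Manurangsi and Stemmer showed that summaries built from the Meyerson sketch lose only an $O(\log\Delta/\log\log\Delta)$ factor under adaptive inputs, where $\Delta$ is the aspect ratio. They asked whether a sampling layer can upgrade these summaries to $(1\pm\varepsilon)$-coresets in comparable space.

We determine how far this upgrade can go for $k$-median in graphs of treewidth $w$. On oblivious streams, $\widetilde O(k^2w/\varepsilon^2)$ points suffice. Against a generator that sees which points are retained, and for $\varepsilon\le 1/64$, **every** online summary needs
$$\Omega\left(k\binom{w+\lfloor 1/(32\varepsilon)\rfloor}{w}\right)$$
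points, even with unbounded side memory and arbitrary reweighting. Conversely, for $w\ge2$ the Meyerson sketch with a sampling layer is robust with $\widetilde O(k^2(A/\varepsilon)^w)$ points, where $A$ is an absolute constant. Here $\widetilde O$ hides polylogarithmic factors in the stream length, $1/\varepsilon$, and the aspect ratio of the graph. For fixed $k$ and $w\ge2$, the optimal exponent of $1/\varepsilon$ is therefore exactly $w$ under adaptive inputs, and at most $2$ under oblivious ones.

## 1 Introduction

In *$k$-median clustering*, the cost of a set $C$ of $k$ centers on a sequence $P$ of points in a metric space $(\mathcal M,d)$ is
$$\mathrm{cost}(P,C)=\sum_{x\in P}d(x,C).$$
Its minimum over $C\subseteq\mathcal M$ is denoted $\mathrm{OPT}_k(P)$. A subset $S\subseteq P$ with weights $\omega$ is an *$\varepsilon$-coreset* if, for every set $C$ of at most $k$ centers,
$$(1-\varepsilon)\,\mathrm{cost}(P,C)\le\sum_{y\in S}\omega(y)\,d(y,C)\le(1+\varepsilon)\,\mathrm{cost}(P,C).\tag{1}$$
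We study coresets that are built *online*: a point that is not retained when it arrives cannot be added later.

### 1.1 Meyerson Summaries and Coresets

The Meyerson sketch [Mey01] retains each point with probability proportional to its distance from the points retained so far. Its centers, weighted by cluster sizes, support constant-factor clustering on oblivious streams. To reach accuracy $1\pm\varepsilon$, one samples further points with probabilities computed from these centers, as Woodruff, Zhong and Zhou do in Euclidean space [WZZ23].

The size of a coreset depends on the complexity of the metric. For shortest-path metrics, treewidth plays the role of dimension. Offline coresets exist whose size is nearly linear in the treewidth and independent of the number of vertices [BBH+20, CSS21].

### 1.2 Online Coresets under Adaptive Inputs

Cohen, Gribelyuk, Manurangsi and Stemmer [CGMS26] analyze the Meyerson sketch against a generator that watches the summary. They compare this execution with an *oblivious replay*, which processes the same sequence with new coins, and prove that the worst-case ratio of expected costs is $\Theta(\log\Delta/\log\log\Delta)$. They derive a $k$-clustering sketch whose size and approximation factor each pay this factor.

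Their last open problem asks for an online summary of comparable size that satisfies (1) at all times under adaptive inputs. They propose a sampling layer, and anticipate an overhead that depends on the ambient dimension or on $\log|\mathcal M|$. An overhead of $\log|\mathcal M|$ pays for a union bound over all queries, and so hides any effect of adaptivity. To see that effect, we look at metrics where oblivious streams need no such factor.

**Question 1.** *Does the cost of adaptivity remain polylogarithmic when the Meyerson summary is upgraded to a coreset? If not, can another online summary do better?*

### 1.3 Overview of the Model and Results

Both answers are negative. The metric is a graph of treewidth at most $w$ and aspect ratio at most $\Delta$, and the stream has at most $n$ points. The notation $\widetilde O$ hides a fixed power of $\log(n\Delta/(\varepsilon\delta))$, where $\delta$ is the failure probability. It hides no dependence on $w$ or $|\mathcal M|$.

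**Theorem 1 (Robustness; informal; see Theorems 4.4 and 4.5).** *The Meyerson summary with a sampling layer is an $\varepsilon$-coreset at all times using*

- *$\widetilde O(k^2w/\varepsilon^2)$ points on oblivious streams;*
- *$\widetilde O(k^2(A/\varepsilon)^w)$ points on adaptive streams, for $w\ge2$ and an absolute constant $A$.*

Our main result is that the exponent $w$ is necessary for every online summary.

**Theorem 2 (Lower bound; informal; see Theorem 5.1).** *Let $\varepsilon\le1/64$ and*
$$L=\binom{w+\lfloor1/(32\varepsilon)\rfloor}{w}\ \ge\ \Bigl(\frac1{32w\varepsilon}\Bigr)^w.$$
*For $n\ge kL$, a deterministic generator on an unweighted graph of treewidth at most $w$ and diameter $O(n)$ forces every online summary that is an $\varepsilon$-coreset at all times to retain $\Omega\bigl(kL\log(1+n/(kL))\bigr)$ points.*

For fixed $k$ and $w\ge2$, the adaptive bounds agree up to polylogarithmic factors. The separation from oblivious inputs is polynomial in $1/\varepsilon$ already at treewidth $3$. When $w$ and $1/\varepsilon$ are both $\Theta(\log n)$, it can be exponential: the adaptive run must retain half of the stream, while a replay needs only $\mathrm{polylog}(n)$ points (Corollary 5.5).

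The obstacle persists if we only want a good solution from the summary.

**Theorem 3 (Reported centers; informal; see Theorem 5.6).** *Let $k=1$ and $\varepsilon\le1/64$. On a graph of treewidth at most $w+3$, a generator forces the following on every online summary of at most $L/4$ points. Under every nonzero nonnegative weighting, every optimal center of the summary costs more than $(1+\varepsilon)\mathrm{OPT}_1$ on the stream.*

**Earlier work.** Ben-Eliezer and Yogev [BY20] defeat Bernoulli and reservoir sampling by a binary search on thresholds. Alon et al. [ABD+21] identify Littlestone dimension as the parameter that governs adaptive sampling from set systems. Our generator uses their principle of descending a decision tree according to the sampler's choices.

Sokołowski [Sok23] constructs distance-$r$ half graphs of order $2^{r^{\Omega(w)}}$ in treewidth $w$. These already give such decision trees of depth $r^{\Omega(w)}$. To obtain the exact exponent, we instead adapt the graphs of large weak coloring number of Grohe et al. [GKR+18].

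Upper bounds for adaptive importance sampling appear in [BHM+21, KS25] and use union bounds over queries. Kenneth-Mordoch and Sapir [KS25] leave open the resulting gap to oblivious online sampling for cut sparsifiers and subspace embeddings. We show that the analogous gap for clustering cannot be closed. Guo et al. [GJK+26] give an obstruction to robust coresets in streams with deletions, whereas our streams are insertion-only.

Merge-and-reduce is robust [BHM+21, KS25], and here it uses space polynomial in $k$, $w$, $1/\varepsilon$ and $\log n$. It holds every point temporarily, so it is not online. Our lower bound thus needs both adaptivity and the online restriction.

### 1.4 Technical Overview

**Upper bounds (Theorem 1).** The sketch is sensitivity sampling [FL11], with sensitivities read from the Meyerson summaries. The task is to control all queries without enumerating the vertices.

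- **Hubs.** Each vertex receives a list of $\widetilde O((A/\varepsilon)^w)$ hubs, and two vertices typically share a hub near a shortest path between them. The lists come from weak coloring orders after contracting parts of small diameter. Bourneuf and Pilipczuk [BP25] use such partitions to bring weak coloring numbers to metrics.
- **Naming hubs by time.** A hub of a query matters only after it appears in the list of a stream point. We name it by that point's arrival time and its position in the list.
- **Chaining.** Combining these descriptions over all accuracies, as in sequential chaining [RST15], avoids an additional factor of $\varepsilon^{-2}$.

**The sphere attack (Theorem 2).**

- **Twins.** The generator presents a point attached to one of two twin vertices. If the point is discarded, it continues through that twin. Otherwise it continues through the other.
- **One sphere.** At the end, all retained points are at distance $R=\Theta(1/\varepsilon)$ from a common vertex, and all discarded points are at distance $R-2$. No weights can be accurate both at this vertex and at a second vertex behind it.
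- **Many rounds in small width.** The rounds follow the postorder traversal of a shallow tree. At most $w$ visited nodes await their parent at any time, yet the tree has $L$ internal nodes.

**Roadmap.** Section 2 defines the model. Section 3 presents the sampling layer, and Section 4 proves the upper bounds. Section 5 gives the attacks and can be read directly after Section 2. Section 6 lists open problems.

## 2 The Model

**Metrics.** The space $\mathcal M$ is the vertex set of a finite connected graph with positive edge lengths, and $d$ is the shortest-path distance. Distances between distinct *vertices* lie in $[1,\Delta]$. The graph is fixed before the interaction and may be known to the algorithm. We write $P_t=(x_1,\dots,x_t)$ for $t\le n$, and assume $k\le n$ and $\varepsilon,\delta\in(0,\frac12]$. Put
$$\ell=\log_2\frac{n\Delta}{\varepsilon\delta}.$$

A *tree decomposition* is a tree of vertex sets, called bags, in which every edge lies in some bag and the bags containing any given vertex form a nonempty subtree. The graph has *treewidth* at most $w$ if it has a tree decomposition with bags of size at most $w+1$.

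**Definition 2.1 (Online summary).** An online summary maintains sets $S_0=\emptyset$ and $S_t\in\{S_{t-1},\,S_{t-1}\cup\{x_t\}\}$, together with weights $\omega_t:S_t\to\mathbb R$. Its *size* is the cardinality of the final set.

The algorithm may be randomized, use unlimited side memory, and recompute all weights at every step. Our upper bounds use nonnegative weights and a number of memory words within the stated size bounds.

**Generators.** An *adaptive* generator chooses $x_t$ using the history through step $t-1$ and its own independent randomness. In the upper bounds it may see the whole state and all past coins. In the lower bounds it only sees whether the summary has grown. An *oblivious* generator presents a fixed stream.

**Remark 2.2.** The formal definition of a summary in [CGMS26] does not require irrevocability. Their sketch and proposed layer both have this property, and their open problem sets merge-and-reduce aside as not being online. Definition 2.1 makes the requirement explicit, following the usual convention for online sampling [KS25].

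## 3 Sensitivities, Predictors, and the Sampling Layer

We use the multi-price summary of [CGMS26] as a black box. It runs several copies of the Meyerson sketch. Each copy may open a center at the arriving point, and then assigns that point permanently to one of its centers. The *distortion* of a copy is the sum of its assignment distances.

**Fact 3.1 ([CGMS26, Section 7.4], per-level and capacity-transfer lemmas).** *The multi-price summary can be run with $O(\ell)$ copies, each limited to $B=O(k\ell^2)$ centers, so that the following holds for some $\beta=O(\ell^2)$. Against any adaptive generator, with probability at least $1-\delta/3$, at every time $t$ some copy has distortion at most $\beta\max\{\mathrm{OPT}_k(P_t),1\}$.*

**The sampling layer.** Fix a rate $m\ge1$. On the arrival of $x_t$:

1. Update every copy $i$. Let $q^i_t$ be the assignment distance of $x_t$, let $Q^i_t$ be the updated distortion, and let $n^i_t$ be the number of arrivals now assigned to the center of $x_t$.
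2. With the convention $0/0=0$, set
$$s_t=(1+\beta)\sum_i\Bigl(\frac{q_t^i}{Q_t^i}+\frac1{n_t^i}\Bigr),\qquad p_t=\min\{1,ms_t\}.$$
3. Draw a fresh $\xi_t\sim\mathrm{Bernoulli}(p_t)$. If $\xi_t=1$, retain $x_t$ and add $1/p_t$ to its weight.

The Meyerson centers are also retained, but they receive no weight for being centers. Fact 3.1 still applies, because the layer's coins can be regarded as private randomness of the generator.

**Lemma 3.2 (Sensitivities).** *In every run, $\sum_ts_t\le k\ell^{O(1)}$. On the event of Fact 3.1,*
$$d(x_t,C)\le s_t\,\mathrm{cost}(P_t,C)\qquad\text{for all $t$ and all $C$ with }|C|\le k.\tag{2}$$

*Proof.* Nonzero assignment distances are at least $1$, so each copy has $\sum_tq^i_t/Q^i_t\le1+\ln(n\Delta)$. Summing over its centers gives $\sum_t1/n^i_t\le B(1+\ln n)$. This proves the first claim.

For (2) we may assume $d(x_t,C)>0$, so that $\mathrm{cost}(P_t,C)\ge\max\{\mathrm{OPT}_k(P_t),1\}$. Some copy $i$ then has $Q^i_t\le\beta\,\mathrm{cost}(P_t,C)$. Let $y$ be the center of $x_t$ in this copy. Summing the triangle inequality over the arrivals assigned to $y$ gives $n^i_t\,d(y,C)\le Q^i_t+\mathrm{cost}(P_t,C)$. Hence
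$$d(x_t,C)\le q^i_t+d(y,C)\le\Bigl(\frac{q^i_t}{Q^i_t}+\frac1{n^i_t}\Bigr)\bigl(Q^i_t+\mathrm{cost}(P_t,C)\bigr)\le s_t\,\mathrm{cost}(P_t,C).\qquad\square$$

A query may be chosen after the coins are known. We therefore approximate it by rules that can be evaluated before each coin is drawn. Let $J=\lceil\log_2(2/\varepsilon)\rceil$.

**Definition 3.3 (Predictor cover).** A *predictor* $g$ assigns a number $g_t\ge0$ to each prefix $(x_1,\dots,x_t)$. A *predictor cover* with entropies $H_0\le\dots\le H_J$ consists of random families $\mathcal G_0,\dots,\mathcal G_J$ of predictors, drawn independently of the run, with $\ln|\mathcal G_j|\le H_j$.

We require the following for each stream the generator can produce and each vertex $c$. With probability at least $1-1/(2k)$, every $\mathcal G_j$ contains a predictor with
$$d(x_t,c)\le g_t\le(1+2^{-j})\,d(x_t,c)\qquad\text{for all }t.\tag{3}$$

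The cover is used only in the analysis.

**Fact 3.4 (Freedman [Fre75]).** *Suppose martingale differences $Y_t$ satisfy $|Y_t|\le b$, and their conditional variances sum to at most $v$ on every path. Then*
$$\Pr\Bigl[\max_T\Bigl|\sum_{t\le T}Y_t\Bigr|\ge a\Bigr]\le2\exp\Bigl(-\frac{a^2}{2v+2ab/3}\Bigr).$$

**Lemma 3.5 (Covers give coresets).** *Given a predictor cover, there is a rate*
$$m=O\Bigl(\frac{\ell^2}{\varepsilon^2}\max_{0\le j\le J}4^{-j}(kH_j+\ell)\Bigr)$$
*at which, with probability at least $1-\delta$, the sketch is an $\varepsilon$-coreset at all times and has size at most $mk\ell^{O(1)}$.*

*Proof.* *One sequence.* Let $u_t$ be a fixed real function of $(x_1,\dots,x_t)$, and let $V>0$. Call $u$ *$V$-tame through $T$* if

- $\sum_{t\le T}|u_t|\le V$, and
- $|u_t|/p_t\le V/m$ for every $t\le T$ with $p_t<1$.

Tameness through $t$ is determined before $\xi_t$ is drawn. Let $Y_t=(\xi_t/p_t-1)u_t$ if $u$ is tame through $t$, and $Y_t=0$ otherwise. These martingale differences are bounded by $V/m$, and their conditional variances sum to at most $V^2/m$. For $\eta\le1$, Fact 3.4 gives
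$$\Pr\Bigl[\exists T:\ u\text{ is $V$-tame through $T$ and }\Bigl|\sum_{t\le T}\Bigl(\frac{\xi_t}{p_t}-1\Bigr)u_t\Bigr|\ge\eta V\Bigr]\le2e^{-m\eta^2/3}.\tag{4}$$

*Union bound.* Condition on the cover. At level $j$, consider all differences $u=g^{(j)}-g^{(j-1)}$, where $g^{(j)}$ denotes a pointwise minimum of $k$ members of $\mathcal G_j$ and $g^{(-1)}=0$. There are at most $e^{2kH_j}$ of them. Apply (4) to each, for every power of two $F\in[1,2n\Delta]$, with
$$V=2^{1-j}F,\qquad\eta=\frac{\varepsilon2^j}{16(J+1)}\le1.$$
For the stated $m$, the union $\mathcal D$ of these events has probability at most $\delta/6$.

*One query.* Suppose that (2) holds and $\mathcal D$ does not occur. Consider a time $T$ and a set $C$ whose centers all have predictors satisfying (3) at every level. Write $d_t=d(x_t,C)$ and $\Phi=\mathrm{cost}(P_T,C)$. If $\Phi=0$, then (1) is immediate. Otherwise choose $F\in[\Phi,2\Phi)$.

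Taking minima over the centers gives $d_t\le g^{(j)}_t\le(1+2^{-j})d_t$. Thus $|g^{(j)}_t-g^{(j-1)}_t|\le2^{1-j}d_t$. By (2), we have $d_t/p_t\le F/m$ whenever $t\le T$ and $p_t<1$. The level-$j$ difference is therefore $2^{1-j}F$-tame through $T$. Summing over the levels,
$$\Bigl|\sum_{t\le T}\Bigl(\frac{\xi_t}{p_t}-1\Bigr)g^{(J)}_t\Bigr|\le\frac{\varepsilon F}8\le\frac{\varepsilon\Phi}4.$$
Since $d_t\le g^{(J)}_t\le(1+\varepsilon/2)d_t$, we obtain
$$\frac{1-\varepsilon/4}{1+\varepsilon/2}\,\Phi\le\sum_{t\le T}\frac{\xi_t}{p_t}d_t\le\Bigl(1+\frac{3\varepsilon}4\Bigr)\Phi,$$
which implies (1).

*All queries.* Let $\mathcal B$ be the event that (2) holds but (1) fails for some $(T,C)$. On $\mathcal B$, select such a pair as a function of the run alone. Conditionally on the run, the cover supplies predictors for all centers of $C$ with probability at least $1/2$. In that case $\mathcal D$ must occur. Hence $\Pr[\mathcal B]\le2\Pr[\mathcal D]\le\delta/3$.

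*Size.* The process $\prod_{s\le t}2^{\xi_s}e^{-p_s}$ is a supermartingale. By Markov's inequality, $\sum_t\xi_t\le2\sum_tp_t+2\ln(3/\delta)$ except with probability $\delta/3$. Lemma 3.2 bounds $\sum_tp_t$, and there are $O(k\ell^3)$ Meyerson centers. Together with Fact 3.1, the failure probabilities sum to at most $\delta$. $\square$

Taking one predictor $g_t=d(x_t,c)$ for each vertex $c$ gives size $\widetilde O(k^2\varepsilon^{-2}\log|\mathcal M|)$ in any finite metric. This is the dependence on $\log|\mathcal M|$ anticipated in [CGMS26]. We next remove it.

## 4 Robustness Guarantees

### 4.1 The Hub Lemma

Fix a linear order on the vertices of a graph. A vertex $z$ is *weakly $\rho$-reachable* from $v$ if $z$ is the least vertex on some path from $v$ to $z$ with at most $\rho$ edges.

**Fact 4.1 (Grohe et al. [GKR+18]).** *For every $\rho$, a graph of treewidth at most $w$ has an order in which at most $\binom{\rho+w}{w}$ vertices are weakly $\rho$-reachable from any vertex.*

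**Fact 4.2 (Abraham et al. [AGG+14]).** *There is an absolute constant $a_0$ with the following property. For every $D>0$, every edge-weighted $K_h$-minor-free graph has a random vertex partition such that vertices in a common part are at distance at most $D$, and an edge of length $\lambda$ is cut with probability at most $a_0h\lambda/D$.*

A graph of treewidth at most $w$ excludes $K_{w+2}$ as a minor, and its minors have treewidth at most $w$.

**Lemma 4.3 (Hub lemma).** *Let the graph have treewidth at most $w$, and let $\gamma\in(0,1]$ and $q\in\mathbb N$. There are random vertex lists $Z(v)$, each of size $O(q\ell)(A_1/\gamma)^w$ for an absolute constant $A_1$, with the following property. For each pair $u,v$, with probability at least $1-2^{-q}$, some $z\in Z(u)\cap Z(v)$ satisfies*
$$d(u,z)+d(z,v)\le(1+\gamma)\,d(u,v).$$

*Proof.* Put $v$ in $Z(v)$, which handles the case $u=v$. Let $\rho=\lceil8a_0(w+2)/\gamma\rceil$. For each $a=0,\dots,\lceil\log_2\Delta\rceil$, perform the following $q$ times independently.

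1. Draw a partition from Fact 4.2 with $D=\gamma2^a/4$. Split its parts into connected components, which cuts no further edge.
2. Contract each part, order the resulting minor by Fact 4.1, and choose a representative vertex in each part.
3. Add to $Z(v)$ the representatives of all parts that are weakly $\rho$-reachable from the part of $v$.

Each repetition adds at most $\binom{\rho+w}{w}\le(e(1+\rho/w))^w\le(A_1/\gamma)^w$ vertices to a list.

Suppose $2^{a-1}<d(u,v)\le2^a$, and fix a shortest path from $u$ to $v$. A repetition at scale $a$ cuts at most $\rho/2$ of its edges in expectation. With probability at least $1/2$, the path therefore contracts to a walk with at most $\rho$ edges. The least part on this walk is weakly $\rho$-reachable from both ends. Its representative $z$ is within distance $D$ of the path, so
$$d(u,z)+d(z,v)\le d(u,v)+2D\le(1+\gamma)\,d(u,v).$$
All $q$ repetitions fail with probability at most $2^{-q}$. $\square$

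### 4.2 Adaptive and Oblivious Upper Bounds

Below, *rounding at precision $\gamma$* means rounding a positive distance up to a power of $1+\gamma$ and leaving $0$ unchanged. There are $O(\ell/\gamma)$ possible results.

**Theorem 4.4 (Adaptive inputs).** *There is an absolute constant $A$ with the following property. Let $w\ge2$, and let the graph have treewidth at most $w$. With a suitable rate $m$, against every adaptive generator, with probability at least $1-\delta$ the sketch is an $\varepsilon$-coreset at all times and has size at most $k^2(A/\varepsilon)^w\ell^{O(1)}$.*

*Proof.* For each $j\le J$, apply Lemma 4.3 with $\gamma=2^{-j}/3$ and $q=\lceil\log_2(2kn(J+1))\rceil$. Let $M_j$ be the bound on the list size.

A predictor in $\mathcal G_j$ is specified by at most $M_j$ triples $(s,i,b)$, where $s\le n$, $i\le M_j$, and $b$ is a distance rounded at precision $\gamma$. At each time $t\ge s$, such a triple proposes the value $d(x_t,z)+b$, where $z$ is the $i$th entry of $Z(x_s)$, if that entry exists. The value $g_t$ is the least proposal, or $0$ if there is none. It depends only on $x_1,\dots,x_t$. Counting the triples gives
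$$\ln|\mathcal G_j|\le M_j\cdot O(w\ell)\le H_j:=(A_22^j)^w\ell^3$$
for an absolute constant $A_2$.

Fix a stream and a vertex $c$. With probability at least $1-1/(2k)$, the conclusion of Lemma 4.3 holds for every pair $(x_t,c)$ at every level. Fix a level. For each $z\in Z(c)$ that occurs in some $Z(x_s)$, take the triple consisting of

- the first such time $s$,
- the position of $z$ in $Z(x_s)$, and
- the rounded value of $d(z,c)$.

Every proposal at time $t$ is at least $d(x_t,c)$, by the triangle inequality. The common hub of $x_t$ and $c$ lies in $Z(x_t)$, so its triple is active by time $t$. It proposes at most $(1+\gamma)^2d(x_t,c)\le(1+2^{-j})d(x_t,c)$. This proves (3).

Finally, $w\ge2$ and $2^J<4/\varepsilon$ give $4^{-j}H_j\le A_2^w(4/\varepsilon)^{w-2}\ell^3$. Apply Lemma 3.5. $\square$

On a fixed stream, the relevant vertices can be listed in advance. The next proof uses the separator argument behind the offline coresets of [BBH+20].

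**Theorem 4.5 (Oblivious inputs).** *Let $w\ge1$, and let the graph have treewidth at most $w$. With a suitable rate $m$, on every fixed stream, with probability at least $1-\delta$ the sketch is an $\varepsilon$-coreset at all times and has size at most $k^2w\,\varepsilon^{-2}\ell^{O(1)}$.*

*Proof.* Root a tree decomposition. For each stream point, mark one bag that contains it, and then mark all pairwise least common ancestors. At most $2n$ bags are marked. Each component of unmarked bags has at most two marked neighbors.

Consider a vertex $c$. If it lies in a marked bag, let $Z$ be that bag. Otherwise all bags containing $c$ lie in one unmarked component, and we let $Z$ be the union of that component's marked neighbors. Every path from $c$ to a stream point meets $Z$, so
$$d(x_t,c)=\min_{z\in Z}\bigl(d(x_t,z)+d(z,c)\bigr).$$
Rounding each $d(z,c)$ at precision $2^{-j}$ gives a predictor satisfying (3). It is specified by at most two marked bags and $2w+2$ rounded values. Lemma 3.5 therefore applies with $H_j=O(w\ell)$. $\square$

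## 5 The Sphere Attack

Throughout this section, $w\ge1$, $0<\varepsilon\le1/64$, and
$$r=\Bigl\lfloor\frac1{32\varepsilon}\Bigr\rfloor+1,\qquad R=2r+2\le\frac1{8\varepsilon},\qquad L=\binom{w+r-1}{w}.$$

**Theorem 5.1 (Sphere attack).** *For all integers $k,E\ge1$, there are an unweighted graph of treewidth at most $w$ and diameter $O(2^E/\varepsilon)$, and a deterministic generator of $n=kL(2^E-1)$ points, with the following property. In every run of any online summary that is an $\varepsilon$-coreset at all times,*
$$|S_n|\ \ge\ \frac{kLE}2\ =\ \frac{kL}2\log_2\Bigl(1+\frac n{kL}\Bigr).$$
*The weights may be arbitrary real numbers. For $E=1$, the coreset property is needed only at time $n$.*

The statement is pathwise, so it covers randomized algorithms with any positive success probability. Since $L\ge r$, the diameter is $O(n)$. Taking the largest $E$ allowed by a given stream length yields Theorem 2.

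### 5.1 The Sphere Generator

**Patterns.** A *pattern* is an ordered rooted tree whose leaves all have the same depth $h$. Number its nodes $1,\dots,N$ in postorder. Let $h_i$ be the depth of node $i$, and let $p(i)>i$ be its parent. The nodes *waiting at $j$* are
$$\Gamma_j=\{i<j:\ p(i)\ge j\}.$$
The *width* of the pattern is $\max_j|\Gamma_j|$.

Let $T(w,0)$ be a single node. For $h\ge1$, let $T(w,h)$ be a root whose subtrees, from left to right, are
$$T(w,h-1),\ T(w-1,h-1),\ \dots,\ T(1,h-1).$$

**Gadgets.** The *gadget* of a pattern of depth $h\ge1$ is the following graph.

- Its *core* vertices are the binary strings of lengths $1,\dots,N$ that begin with $0$.
- A string of length $i<N$ is joined by a unit edge to each of its extensions of length $p(i)$.
- For each internal node $i$ and each core string $\sigma$ of length $i$ that ends in $0$, a *probe* $y_\sigma$ is joined to $\sigma$ by an edge of length $2h-h_i$.

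The string $0$ is the *entry*, and the strings of length $N$ are the *terminals*. Node $1$ is a leaf, so internal nodes have $i\ge2$.

**Layout.** A *level-$e$ gadget* is the gadget of $T(w,r)$ with all lengths multiplied by $2^e$. A *tower* starts with one level-$0$ gadget. For $e<E$, each terminal of each level-$e$ gadget is joined to the entry of its own new level-$(e+1)$ gadget, by an edge of length $2^{e+1}$.

The graph consists of $k$ towers, whose level-$0$ entries are joined to one further vertex by edges of length $R2^E$.

**The generator.** There are epochs $e=0,\dots,E-1$. In epoch $e$, the generator visits the current level-$e$ gadget of each tower and builds a terminal $c=c_1\cdots c_N$ of that gadget. For $i=1,\dots,N$:

- If $i$ is a leaf of the pattern, it sets $c_i=0$.
- If $i$ is internal, it presents $2^e$ copies of the probe attached to $c_1\cdots c_{i-1}0$. It sets $c_i=1$ if this probe is now in the summary, and $c_i=0$ otherwise.

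The next epoch uses the gadget attached to $c$. A probe is never presented after its own round, so a discarded probe stays outside the summary.

### 5.2 Analysis

**Claim 5.2 (Size and width).** *The pattern $T(w,r)$ has $L$ internal nodes and width at most $w$. The treewidth of a gadget is at most the width of its pattern.*

*Proof.* By induction on $h$, the number of nodes of $T(w,h)$ is
$$1+\sum_{a=1}^w\binom{a+h-1}{a}=\binom{w+h}{w}.$$
Deleting the leaves of $T(w,r)$ gives $T(w,r-1)$, which has $L$ nodes.

We also bound the width by induction on $h$. The nodes waiting at the root are its $w$ children. At a node of the subtree $T(a,h-1)$, the waiting nodes are the roots of the $w-a$ earlier subtrees and at most $a$ nodes of that subtree.

For the gadget, index the bags by the prefix tree of the core strings. The bag of a string $\sigma$ of length $j$ contains $\sigma$ and those prefixes of $\sigma$ whose lengths lie in $\Gamma_j$. Each core edge lies in the bag of its longer endpoint. A string of length $i<N$ occurs exactly in the bags of its extensions of lengths $i,\dots,p(i)$, and these form a subtree. A terminal occurs only in its own bag. Each probe needs one additional bag of size two. $\square$

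**Claim 5.3 (Geometry).** *In an unscaled gadget, let $c$ be a terminal and let $\sigma$ be a core string of length $i$.*

1. *If $\sigma$ is a prefix of $c$, then $d(\sigma,c)=h_i$.*
2. *Otherwise $d(\sigma,c)\ge h_i+2$.*
3. *Equality holds in part 2 if $i$ is internal and $\sigma$ differs from $c_1\cdots c_i$ only in its last bit.*

*Proof.* Give a string of length $j$ the height $h_j$. Every core edge changes the height by one, and terminals have height $0$. A path from $\sigma$ to $c$ therefore has length at least $h_i$, with the same parity as $h_i$. A path of length exactly $h_i$ lowers the height at every step, so it always moves to an extension. Such a path exists precisely when $\sigma$ is a prefix of $c$. This proves parts 1 and 2.

For part 3, let $i'<i$ be a child of $i$. The string $c_1\cdots c_{i'}$ is adjacent to both $\sigma$ and $c_1\cdots c_i$. $\square$

**Claim 5.4 (One sphere).** *Let $c$ be the terminal built in some tower in epoch $e$, and put $\lambda=R2^e$. The probes presented in this tower through epoch $e$ satisfy the following.*

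1. *Each retained probe is at distance exactly $\lambda$ from $c$.*
2. *Each discarded probe is at distance at most $\lambda$ from $c$. Those of epoch $e$ are at distance $\lambda-2^{e+1}$.*
3. *If $c^+$ is any terminal of the gadget attached to $c$, then each of these probes $y$ has $d(y,c^+)=d(y,c)+\lambda$.*

*Proof.* Edges between gadgets are bridges, so they create no shortcuts. The entry of a gadget is a prefix of each of its terminals and has height $r$. Claim 5.3 gives $d(c,c^+)=(1+r)2^{e+1}=\lambda$, which proves part 3.

Consider a probe of epoch $e$. If it was discarded, its string is a prefix of $c$, and its distance to $c$ is $2r\cdot2^e=\lambda-2^{e+1}$. If it was retained, part 3 of Claim 5.3 gives distance $(2r+2)2^e=\lambda$.

For earlier probes, use induction on $e$. Moving from the terminal of epoch $e-1$ to $c$ adds exactly $\lambda/2$ to all their distances, by part 3. $\square$

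**Proof of Theorem 5.1.**

*Two queries.* Fix the end of epoch $e$, at time $t=kL(2^{e+1}-1)$. Let $C$ consist of the $k$ terminals just built. Let $C^+$ contain one terminal from the gadget attached to each of them. Under either query, each presented point is within distance $2\lambda\le R2^E$ of the center in its own tower, and farther from all other centers.

Define $\nu$ by $\mathrm{cost}(P_t,C)=t\lambda(1-\nu)$. Claim 5.4 gives $\nu\ge0$ and
$$\mathrm{cost}(P_t,C^+)=t\lambda(2-\nu).$$
If the summary has total weight $W$, its estimates for the two queries are exactly $W\lambda$ and $2W\lambda$. So (1) requires
$$(1-\varepsilon)(2-\nu)\le\frac{2W}t\le2(1+\varepsilon)(1-\nu).$$
Rearranging gives $\nu(1+3\varepsilon)\le4\varepsilon$, and hence $\nu\le4\varepsilon$.

*Counting.* Suppose that $b$ of the $kL$ probes of epoch $e$ were discarded. Each was presented $2^e$ times and lies $2^{e+1}$ inside the sphere. Therefore
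$$\nu\ge\frac{b\,2^e\,2^{e+1}}{t\lambda}\ge\frac b{kLR}.$$
It follows that $b\le4\varepsilon R\cdot kL\le kL/2$. Every epoch thus adds at least $kL/2$ points to the summary.

*Resources.* Joining gadgets by bridges keeps the treewidth at most $w$. Every vertex of a level-$e$ gadget is within distance $2r2^e$ of a terminal, and hence within $3r2^e$ of the entry. The diameter is therefore $O(r2^E)$.

All lengths are integers, so we can subdivide the edges into unit edges. This preserves the distances used above and the order of the diameter. It keeps the treewidth at most $w$: subdivision needs only new bags of size three, and for $w=1$ it turns a tree into a tree. $\square$

### 5.3 Extensions

The generated sequences are easy for a fresh execution. The lower bound therefore measures adaptivity in the sense of the replay benchmark of [CGMS26].

**Corollary 5.5 (Adaptive run versus replay).** *Let $w\ge2$, $k=1$, $\varepsilon=1/(32w)$ and $n=\binom{2w}{w}$. On a graph whose treewidth and diameter are $O(\log n)$, a generator of $n$ points forces every online $\varepsilon$-coreset to retain at least $n/2$ of them. On each sequence it generates, a fresh run of the sketch in Theorem 4.5 is an $\varepsilon$-coreset of size $\mathrm{polylog}(n)$ at all times, with probability at least $1-1/n$.*

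*Proof.* Apply Theorem 5.1 with $E=1$ and Theorem 4.5 with $\delta=1/n$. Here $L=n$ and $w\le\log_2n$. $\square$

The clustering sketch of [CGMS26] reports centers by running an offline solver on weighted summaries. Even an exact solver is subject to the attack, whichever weights are tried.

**Theorem 5.6 (Reported centers).** *There are an edge-weighted graph of treewidth at most $w+3$ and aspect ratio $O(1/\varepsilon)$, and a deterministic generator of $n=3L$ points, with the following property. Suppose an online summary retains at most $L/4$ points. Then for all nonnegative weights $\omega$ on $S_n$ with positive total, every vertex $v$ that minimizes $\sum_{y\in S_n}\omega(y)d(y,v)$ satisfies*
$$\mathrm{cost}(P_n,\{v\})>(1+\varepsilon)\,\mathrm{OPT}_1(P_n).$$

*Proof.* Use the pattern whose root has three copies of $T(w,r)$ as subtrees. It has depth $r+1$ and width at most $w+2$. Take its gadget, omit the probes of the root, and add a vertex $o$ joined to every probe by an edge of length $R+\frac12$. The treewidth is at most $w+3$.

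Run one epoch of the generator, setting the root's bit to $0$, and let $c$ be the resulting terminal. A path from a probe through $o$ to any other vertex has length at least $2R+1$. By Claim 5.3, discarded probes are thus at distance $R$ from $c$, and retained probes are at distance $R+2$. At most $n/12$ are retained, so $\mathrm{OPT}_1(P_n)\le n(R+\frac16)$.

*Nonterminals are bad for the stream.* Map each core string to its pattern node. Map each probe to a leaf hung from that node by an edge of the same length. Away from $o$, this map sends edges to edges of equal length. The image of every probe is at distance $R$ from the root.

A nonterminal $v\ne o$ maps into one of the three branches, at some distance $x\in[1,R]$ from the root. The presented probes in that branch are at distance at least $R-x$ from $v$. The other two thirds are at distance at least $R+x$. Paths through $o$ are too long to violate these bounds. Hence $v$ costs at least $n(R+\frac13)$, and so does $o$. Finally,
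$$\frac{R+1/3}{R+1/6}=1+\frac1{6R+1}>1+\varepsilon.$$

*Terminals are not optimal for the summary.* Retained probes have strings $c_1\cdots c_{i-1}0$ with $c_i=1$, and none of these strings is a prefix of another. A given terminal therefore extends at most one of them. By Claim 5.3, it is at distance at least $R+2$ from all retained probes, except possibly one probe $y$ at distance $R$.

Let $W$ be the total weight. If there is no such $y$, or if $\omega(y)\le W/2$, the terminal has weighted cost at least $(R+1)W$. This exceeds the weighted cost $(R+\frac12)W$ of $o$. If $\omega(y)>W/2$, the triangle inequality makes $y$ the unique minimizer. Every minimizer is therefore a nonterminal. $\square$

## 6 Discussion and Open Problems

**The size of the metric.** For $k=E=1$ and $w\le r$, the pattern has at most $2L$ nodes, so the graph of Theorem 5.1 has $\log|\mathcal M|=O(L)$. The lower bound is then $\Omega(\log|\mathcal M|)$. It is consistent with the overhead anticipated in [CGMS26], and shows that this overhead cannot be replaced by a polynomial in the treewidth and $1/\varepsilon$.

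**The number of centers.** Our bounds determine the exponent of $1/\varepsilon$ for $w\ge2$, but they differ by a factor of $k$.

**Open Problem 6.1.** For fixed $w\ge2$, do $\widetilde O(k\varepsilon^{-w})$ points suffice under adaptive inputs?

**Excluded minors.** Theorem 4.4 uses treewidth only through Facts 4.1 and 4.2. The bound in Fact 4.1 becomes $O(\rho^3)$ for planar graphs, and $O_h(\rho^{h-1})$ for $K_h$-minor-free graphs with $h\ge4$ [HOQ+17]. Graphs of treewidth $2$ are planar, and graphs of treewidth $h-2$ exclude $K_h$. For fixed $k$ and $h$, the adaptive exponent therefore lies in $[2,3]$ for planar graphs and in $[h-2,h-1]$ for $K_h$-minor-free graphs.

**Open Problem 6.2.** What is the exponent for planar graphs?
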